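# One Looped ReLU Neuron Is a Programmable Computer, and Its Stability Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite recurrent networks are Turing complete, and looped ReLU MLPs can be programmed like ordinary computers. A single neuron fed with its own outputs is known to simulate time-bounded computations when its window grows with the time bound. We prove that one *fixed* neuron is already universal. There are integers $a_1,\dots,a_d$ such that the recurrence $y_t=\mathsf{ReLU}(a_1y_{t-1}+\dots+a_dy_{t-d})$ runs any program placed in its initial window. Each Turing machine is simulated by such a neuron in linear time, and the same weights work for GELU, SiLU, softplus and ELU. We then control the neuron from every initial window and prove that, for a fixed $d$, its global stability is undecidable. This settles the problem of Blondel and Tsitsiklis on the stability of systems that are linear on each side of a hyperplane, even for continuous systems of fixed dimension.

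## 1 INTRODUCTION

The power of a sequence model depends on what happens inside its feedback loop. Linear recurrences are easy to parallelize and analyze, while nonlinear ones can perform general sequential computation [MJL+26]. Almost-linear RNNs seek a compromise by keeping only a few ReLU units in an otherwise linear loop [BHMD24]. It is therefore natural to ask where general computation begins.

Siegelmann and Sontag [SS95] built a universal recurrent network with several hundred neurons. Siegelmann, Horne and Giles [SHG97] showed that it suffices to feed the delayed outputs of one neuron back into an MLP, and they asked how little feedback or recurrence a universal network needs. Liang, Sha, Shi, Song and Zhou [LSS+24] organized a looped ReLU MLP as a stored-program computer. All of these constructions contain many nonlinear units. The Turing machine simulations by a single neuron [JVB+25, MJV26] use a different, larger neuron for each input length.

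There is a parallel gap in verification. Stability is undecidable for recurrent networks with arbitrarily many saturated neurons [BBKT01]. For systems with just two linear pieces, Blondel and Tsitsiklis proved NP-hardness and left decidability open [BT99a, BT99b]. Both gaps lead to one question:

> *Can one fixed neuron in a loop be a programmable computer, and can we decide whether such a loop is stable?*

We study the following model, which has no hidden layer, bias or positional signal.

**Definition 1.1 (Looped neuron).** A looped neuron has a window length $d$ and weights $a\in\mathbb R^d$. Given a *prompt* $y_{1-d},\dots,y_0$, it produces
$$y_t=\mathsf{ReLU}(h_t),\qquad h_t:=\sum_{k=1}^d a_ky_{t-k}\qquad(t\ge1),$$
where $\mathsf{ReLU}(h)=\max\{h,0\}$. It is *stable* if $y_t\to0$ for every prompt.

**Definition 1.2 ($\beta$-run).** A $\beta$-run is any continuation of a prompt with $|y_t-\mathsf{ReLU}(h_t)|\le\beta$ for all $t\ge1$.

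Replacing ReLU by GELU, SiLU, softplus or ELU gives a $1$-run.

Our addresses resemble those of [LSS+24] in that a ReLU erases every location that fails to match. We place our addresses in time: an address is a position within a period, and the neuron erases its own output at all other positions. Following [LSS+24], we keep the network fixed and treat the program as data. This gives undecidability at a fixed window length.

Our contributions are as follows:

- One looped neuron with $O(N^2)$ weights exactly emulates any looped ReLU MLP with $N$ neurons (Lemma 5.4).
- One looped neuron with integer weights simulates a given Turing machine on inputs of all lengths in linear time, even under bounded noise (Theorem 4.1).
- Stability of a looped neuron with rational weights is undecidable for a fixed window length (Theorem 4.2).

**Roadmap.** Section 2 reviews earlier work, and Section 3 sets up the construction. Section 4 states the two theorems. Section 5 presents their components. Section 6 discusses consequences and limitations, and Section 7 concludes. Full proofs are in the appendix.

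## 2 RELATED WORK

**Small Universal Networks.** The encoding of stacks as points of a Cantor set, which we use, comes from [SS95]. Later work reduced the number of neurons [Ind95] and treated sigmoidal activations [KS96]. Šíma [Š20] showed that three analog neurons suffice when a network of binary neurons assists them. The NARX networks of [SHG97] have the same memory as our model, a finite delay line, but pass it through a hidden layer. Looped Transformers [GRS+23] and looped MLPs [LSS+24] emphasize programmability. We count nonlinear units, and we do not try to minimize the length of the delay line.

**Single Neurons with Memory.** Letting one node play many roles in turn is standard in delay-based reservoir computing [ASV+11]. Stelzer et al. [SRV+21] fold a deep network into one neuron by modulating its feedback weights over time. Malach [Mal24] simulates circuits with linear next-token predictors. Joshi et al. [JVB+25] obtain a time-invariant threshold neuron by spacing the gates of a circuit apart, and our use of a separate lag for each edge is in the same spirit. The closest recent work is that of Magen, Joshi and Vardi [MJV26]. Their Turing machine simulation passes through Boolean circuits, so the neuron depends on the input length and the running time. Our neuron depends on neither.

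**Undecidability of Stability.** Reducing Hooper's immortality problem [Hoo66] to stability, with an extra coordinate that carries the scale, is due to Blondel et al. [BBK+01, BBKT01]. In those reductions the number of pieces or neurons grows with the machine. Ben-Amram, Genaim and Masud [BGM12] proved that termination is undecidable for guarded integer loops with two linear pieces. Such loops can discard unwanted states through the guard and switch discontinuously between unrelated matrices. A looped neuron has no guard, must be analyzed from all real states, and switches continuously between two matrices that differ in one row.

## 3 PRELIMINARY

Section 3.1 fixes notation. Section 3.2 defines the neuron used in both theorems.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, and $\mathbf 1$ for the all-ones vector. For a square matrix $W$, let $F_W(x)=\mathsf{ReLU}(Wx)$. We set $W^+=W$ and $W^-=W^\top$. The *window* of time $t$ is $\{t-d,\dots,t-1\}$, and time $t-k$ lies at *lag* $k$ from $t$.

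### 3.2 Key Concepts

**Definition 3.1 (Looped MLP).** A looped MLP is a bias-free map
$$G(z)=\mathsf{ReLU}(W_D\cdots\mathsf{ReLU}(W_1z))$$
from $\mathbb R^m$ to itself, with $D\ge2$ layers and $N$ neurons in total. Its *cyclic matrix* $W\in\mathbb R^{N\times N}$ acts on blocks $0,\dots,D-1$ and sends block $\ell-1$ to block $\ell\bmod D$ by $W_\ell$. This matrix has zero diagonal.

**Remark 3.2 (Removing biases).** Let $g$ be built from affine maps and ReLUs and have nonnegative outputs. Carry each signed intermediate value as a difference of two ReLUs. Then add an input $e$ and replace each bias $b$ by $be$. The resulting bias-free MLP computes $e\,g(\xi/e)$ whenever $e>0$.

We call a map *stable* if all its orbits tend to $0$. For $F_W$ and $G$, this refers to nonnegative initial states.

**Fact 3.3.** If a continuous, positively homogeneous self-map $F$ of a closed cone in $\mathbb R^n$ is stable, then $\sup_{\|x\|\le1}\|F^t(x)\|\to0$ exponentially.

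*Proof.* Each unit vector has a neighborhood on which some iterate has norm below $1/2$. By compactness and homogeneity, there is a $T$ such that every orbit halves its norm within $T$ steps. During those steps the norm grows by at most a fixed factor. ∎

In particular, stability of a looped neuron is equivalent to global asymptotic stability of the map that updates its window.

**Definition 3.4 (Addresses).** An *address system* consists of integers $Q\ge1$, $P=10Q$ and $p_1,\dots,p_n\in[0,Q]$ such that the differences $p_i-p_j$ with $i\ne j$ are distinct. Let
$$\Delta=\{p_i-p_j\bmod P: i,j\in[n]\}.$$
Three distinct indices form a *pinning triple* if every $x\in\mathbb Z_P$ with $x-p_i\in\Delta$ for all three indices is itself an address modulo $P$.

**Definition 3.5 (Grid).** For $c\in\mathbb Z$ and a sign $s$, the *grid* $(c,s)$ consists of the *slots*
$$\tau(r,i)=c+rP+sp_i,\qquad r\in\mathbb Z,\ i\in[n].$$
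All other times are *idle*. The slots with a given $r$ form *round* $r$, and we write $x^{(r)}_i=y_{\tau(r,i)}$.

Two slots are at most $Q$ apart if they share a round, and at least $P-Q$ apart otherwise. The *standard grid* is $(-Q,+)$. Its round $0$ lies in the prompt, and its later rounds come after the prompt. On this grid, the window of a time $t\ge1$ contains all of round $r=\lceil t/P\rceil-1$ and meets no round after $r+1$.

**Definition 3.6 (Compiled neuron).** Given an address system, a matrix $V\in\mathbb R^{n\times n}$ with zero diagonal, and $M>0$, set $d=2P$ and
$$a_k=\begin{cases}V_{ij}&\text{if }k=P+p_i-p_j\text{ with }i\ne j\quad(\text{an edge lag}),\\ -M&\text{if }k\bmod P\notin\Delta\quad(\text{a forbidden lag}),\\ 0&\text{otherwise.}\end{cases}$$

## 4 MAIN RESULT

Our first theorem concerns the neuron's behavior from a prepared prompt.

**Theorem 4.1 (One Neuron as a Programmable Computer, Informal Version of Theorem C.2).** For every multitape Turing machine there is a looped neuron with integer weights that simulates it on all inputs. If the machine halts on $w$ after $T$ steps, the neuron reports the answer after $O(T+|w|+1)$ steps. For each fixed $\beta$, this holds for every $\beta$-run from a prompt computable from $w$ in linear time.

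Applied to a universal machine, the theorem gives one weight vector that runs every program supplied in the prompt. Our second theorem concerns all prompts at once.

**Theorem 4.2 (Undecidability of Stability, Informal Version of Theorem E.2).** There is a constant $d$ such that no algorithm decides, given $a\in\mathbb Q^d$, whether the looped neuron with weights $a$ is stable.

Theorem 4.2 does not follow from Theorem 4.1. Most prompts encode no computation and follow no grid, and any one of them could make the neuron unstable.

## 5 IMPLEMENT KEY FUNCTIONS

Sections 5.1 and 5.2 provide addressing, reading and masking. Section 5.3 combines them to run programs. Sections 5.4 and 5.5 handle arbitrary initial states.

### 5.1 Address

We need three known slots to determine the grid around them.

**Lemma 5.1 (Addresses, Informal Version of Lemma A.2).** There are address systems of every size in which all triples are pinning. If one pinning triple suffices, we can take $P=O(n^2)$.

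### 5.2 Read and Mask

Since differences of addresses are distinct, every entry of $V$ has its own lag.

**Lemma 5.2 (Read, Informal Version of Lemma A.3).** If the idle outputs on the grid $(c,s)$ vanish, then $x^{(r)}=F_{V^s}(x^{(r-1)})$.

The same weights also act at idle times, where they would create spurious outputs. The forbidden lags suppress these outputs.

**Lemma 5.3 (Mask, Informal Version of Lemma A.4).** If the window of an idle time contains slots of a pinning triple, then one of these slots lies at a forbidden lag.

### 5.3 Program Execution

We add three clock units whose values dominate all others and place them on a pinning triple. They regenerate one another and keep every idle time masked.

**Lemma 5.4 (Emulating a Looped MLP, Informal Version of Lemma B.1).** A looped neuron with $d=O(N^2)$ emulates any looped MLP with $N$ neurons. On a $\beta$-run, the error per loop is $O(\beta)$.

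To prove Theorem 4.1, we apply this lemma to an MLP that performs one stack operation and magnifies its state. Magnification keeps the noise below the bottom digit of every stack.

### 5.4 A Fixed Interpreter

A Turing machine is *mortal* if it halts from every configuration, including those with infinitely many nonblank cells. We use a fixed interpreter that reloads the machine's description before each simulated step. A timer forces the reload, and any invalid state reduces the overall scale.

**Lemma 5.5 (Hard Networks, Informal Version of Lemma D.2).** From a Turing machine one can compute a matrix $W$ of fixed size such that $F_W$ is stable exactly when the machine is mortal. The map $F_{W^\top}$ is always stable, and orbits of both maps grow by at most a fixed factor.

### 5.5 Self-Synchronization

**Lemma 5.6 (Transfer of Stability, Informal Version of Lemma E.1).** For such a matrix $W$, one can compute a looped neuron of fixed window length that is stable exactly when $F_W$ is stable.

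*Proof sketch.* Replace each unit of $W$ by many copies, so that each edge weight is tiny. An unstable neuron has a bounded history that extends infinitely into the past and ends with the output $1$. That output needs at least three sizable predecessors. The forbidden lags force them onto a common grid, and they then mask the idle times after them. Repeating the argument backward shows that the whole history follows one grid. The grid may be reflected, in which case the neuron runs $W^\top$. This is why Lemma 5.5 also controls the transpose. Appendix E gives the full proof.

## 6 DISCUSSION AND EXTENSION

Section 6.1 draws consequences for verification. Section 6.2 treats other activations, and Section 6.3 states the limitations.

### 6.1 Stability Certificates

The window of a looped neuron evolves by the companion matrix of $a$ when $h_t\ge0$ and by a nilpotent shift when $h_t<0$. Theorem 4.2 therefore answers the two-halfspace problem of [BT99a, BT99b]. The count of one nonlinear unit is optimal, since stability of a rational linear recurrence is decidable.

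Let $\Phi$ be the window map. By Fact 3.3, stability is equivalent to the existence of a $T$ with $\|\Phi^T(x)\|\le\|x\|/2$ for all $x$. For a given $T$, this is a decidable statement about the reals. Hence no computable function of the bit length of $a$ bounds the least such $T$ over all stable neurons.

Moreover, some unstable neuron with rational weights has no solution of $\Phi^T(x)=\lambda x$ with $T\ge1$, $x\ne0$ and $\lambda\ge1$. Otherwise, searching for both kinds of certificate would decide stability.

### 6.2 Other Activations

If $y_t$ is an exact run and $c,\rho>0$, then $c\rho^ty_t$ is an exact run for the weights $\rho^ka_k$. Choose $\rho$ with $\sum_k\rho^k|a_k|\le1$, and choose $c$ so that the prompt lies in $[0,1]$. All pre-activations are then at most $1$. The exact simulation thus also works for the saturated-linear activation used in [SS95, SHG97].

ReLU is a linear combination of the identity and a leaky ReLU, or of the identity and the absolute value. Both theorems therefore carry over, for exact runs, to linear recurrent layers containing one such unit.

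### 6.3 Limitations

The outputs carry an unbounded number of digits. This is unavoidable, because a finite window over a finite set of values is a finite automaton. Our window lengths are very large, and we have not optimized them. The proofs do not cover a single tanh or logistic neuron.

## 7 CONCLUSION

One ReLU neuron with a finite window of its own outputs is a universal programmable computer, and its stability is undecidable at a fixed window length. Both results come from placing addresses in time and letting the neuron enforce them. Limiting the number of nonlinear units in a recurrent model therefore does not, by itself, rule out general computation or make verification possible.

## References

[ASV+11] L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nature Communications*, 2011.

[BBK+01] V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou, J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 2001.

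[BBKT01] V. Blondel, O. Bournez, P. Koiran, J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *JCSS*, 2001.

[BGM12] A. Ben-Amram, S. Genaim, A. Masud. On the termination of integer loops. *ACM TOPLAS*, 2012.

[BHMD24] M. Brenner, C. Hemmer, Z. Monfared, D. Durstewitz. Almost-linear RNNs yield highly interpretable symbolic codes in dynamical systems reconstruction. *NeurIPS*, 2024.

[BT99a] V. Blondel, J. Tsitsiklis. Complexity of stability and controllability of elementary hybrid systems. *Automatica*, 1999.

[BT99b] V. Blondel, J. Tsitsiklis. Three problems on the decidability and complexity of stability. In *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999.

[ET41] P. Erdős, P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 1941.

[GRS+23] A. Giannou, S. Rajput, J. Sohn, K. Lee, J. Lee, D. Papailiopoulos. Looped Transformers as programmable computers. *ICML*, 2023.

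[Hoo66] P. Hooper. The undecidability of the Turing machine immortality problem. *J. Symbolic Logic*, 1966.

[Ind95] P. Indyk. Optimal simulation of automata by neural nets. *STACS*, 1995.

[JVB+25] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro. A theory of learning with autoregressive chain of thought. *COLT*, 2025.

[KS96] J. Kilian, H. Siegelmann. The dynamic universality of sigmoidal neural networks. *Information and Computation*, 1996.

[LSS+24] Y. Liang, Z. Sha, Z. Shi, Z. Song, Y. Zhou. Looped ReLU MLPs may be all you need as practical programmable computers. arXiv:2410.09375, 2024.

[Mal24] E. Malach. Auto-regressive next-token predictors are universal learners. *ICML*, 2024.

[MJL+26] W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

[MJV26] R. Magen, N. Joshi, G. Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.

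[SHG97] H. Siegelmann, B. Horne, C. L. Giles. Computational capabilities of recurrent NARX neural networks. *IEEE Trans. Systems, Man, and Cybernetics B*, 1997.

[SRV+21] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. *Nature Communications*, 2021.

[SS95] H. Siegelmann, E. Sontag. On the computational power of neural nets. *JCSS*, 1995.

[Š20] J. Šíma. Analog neuron hierarchy. *Neural Networks*, 2020.

# Appendix

**Roadmap.** Appendix A constructs the addresses and proves the read and mask lemmas. Appendix B emulates a looped MLP, and Appendix C proves universality. Appendix D builds networks of fixed size whose stability is undecidable. Appendix E transfers this result to one neuron.

## A ADDRESS, READ AND MASK

Elements $g_1,\dots,g_n$ of an abelian group form a *$B_3$ set* if $\sum_i\lambda_ig_i=0$ has no nonzero integer solution with $\sum_i\lambda_i=0$ and $\sum_i|\lambda_i|\le6$. In particular, their differences $g_i-g_j$ with $i\ne j$ are nonzero and distinct.

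**Lemma A.1 (Rigidity).** Suppose that:

- $S=\{g_1,\dots,g_n\}$ is a $B_3$ set;
- $S-S$ denotes its set of differences.

Then:

1. If $x-g_i\in S-S$ for three distinct indices $i$, then $x\in S$.
2. Any three distinct elements with pairwise differences in $S-S$ lie in a translate of $S$ or of $-S$.

*Proof.* Let $\mathbf e_i$ denote the unit vectors of $\mathbb Z^n$.

**Part 1.** For each of the three indices, write $x=g_i+g_{j(i)}-g_{k(i)}$. By the $B_3$ property, the three vectors $\mathbf e_i+\mathbf e_{j(i)}-\mathbf e_{k(i)}$ are equal. If a cancellation occurs in one of them, then $x\in S$. Otherwise the common vector is positive at all three indices. This is impossible, since it has at most two positive coordinates.

**Part 2.** Call the elements $x,x',x''$. Write $x-x'=g_i-g_j$ and $x'-x''=g_k-g_l$, where $i\ne j$ and $k\ne l$. Since $x-x''\in S-S$, the $B_3$ property shows that $\mathbf e_i-\mathbf e_j+\mathbf e_k-\mathbf e_l$ is a difference of two unit vectors. Hence $j=k$ or $i=l$. In the first case $(x,x',x'')$ is a translate of $(g_i,g_j,g_l)$. In the second it is a translate of $(-g_j,-g_i,-g_k)$. ∎

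**Lemma A.2 (Addresses, Formal Version of Lemma 5.1).**

1. The addresses $p_i=10^i$, with $Q=10^n$, form a $B_3$ set in $\mathbb Z_P$. All their triples are pinning.
2. For every $N$, there is an address system with $N+3$ addresses and $P=O(N^2)$ whose last three indices form a pinning triple.

*Proof.* **Part 1.** A relation of the kind considered has $|\lambda_i|\le3$ and $|\sum_i\lambda_ip_i|\le3Q<P$, so it holds in $\mathbb Z$. Its lowest nonzero coefficient would be divisible by $10$, which is impossible. Lemma A.1 gives the pinning property.

**Part 2.** By [ET41], there are $N$ positive integers $b_1,\dots,b_N$ of size $O(N^2)$ with distinct differences. Set $g_0=0$ and $g_\ell=10^\ell$ for $\ell\in[3]$. Define
$$p_i=10^5b_i\quad(i\le N),\qquad p_{N+\ell}=g_\ell\quad(\ell\in[3]),\qquad Q=10^5\max_i b_i.$$
As in Part 1, $g_0,\dots,g_3$ form a $B_3$ set modulo $10^5$. They divide the addresses into four residue classes, three of which are singletons.

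Suppose $p_i-p_j=p_k-p_l$ with $i\ne j$ and $k\ne l$. If $i,j\le N$, reduction modulo $10^5$ gives $k,l\le N$, and so $(i,j)=(k,l)$. Otherwise $i,k$ share a class and $j,l$ share a different class. One of these classes is a singleton, so again $(i,j)=(k,l)$.

Now suppose $x-g_\ell\in\Delta$ for all $\ell\in[3]$. Lemma A.1, applied modulo $10^5$, gives $x\equiv g_k$ for some $k\in\{0,1,2,3\}$. Choose $\ell\in[3]\setminus\{k\}$ and write $x-g_\ell\equiv p_i-p_j\pmod P$. Comparing classes gives $p_j=g_\ell$. Therefore $x\equiv p_i\pmod P$. ∎

**Lemma A.3 (Read, Formal Version of Lemma 5.2).** Suppose that:

- $a$ is the compiled neuron of Definition 3.6;
- $t=\tau(r,i)$ is a slot of the grid $(c,s)$;
- $|y_{t'}|\le\beta$ at every idle time $t'$ in the window of $t$.

Then $|h_t-(V^sx^{(r-1)})_i|\le\beta\|a\|_1$.

*Proof.* The slot $\tau(r',j)$ lies at lag $(r-r')P+s(p_i-p_j)$. This lag is never forbidden. It is an edge lag exactly when $r'=r-1$ and $j\ne i$, and its weight is then $V^s_{ij}$. All of round $r-1$ lies in the window, and $V_{ii}=0$. So the slots contribute exactly $(V^sx^{(r-1)})_i$. The idle times contribute at most $\beta\|a\|_1$ in absolute value. ∎

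**Lemma A.4 (Mask, Formal Version of Lemma 5.3).** Suppose that:

- $t_1,t_2,t_3$ are slots of the grid $(c,s)$ whose indices form a pinning triple;
- $t$ is idle.

Then $|t-t_\ell|\bmod P\notin\Delta$ for some $\ell\in[3]$.

*Proof.* The set $\Delta$ is symmetric. If the conclusion failed, then $s(t-c)-p_i\in\Delta$ for all three indices. So $s(t-c)$ would be an address modulo $P$, and $t$ would be a slot. ∎

## B EMULATING A LOOPED MLP

**Lemma B.1 (Emulating a Looped MLP, Formal Version of Lemma 5.4).** Suppose that:

- $G:\mathbb R^m\to\mathbb R^m$ is a looped MLP with $D$ layers and $N$ neurons.

Then there are a looped neuron with $d=2P=O(N^2)$, a constant $C$, and $m+3$ distinct prompt positions $t_1,\dots,t_{m+3}$ with the following property.

Let $\beta\ge0$, $z_0\ge0$ and $\kappa\ge\|z_0\|+C\beta$. Put $z_0$ at the first $m$ positions, $\kappa$ at the last three, and $0$ elsewhere in the prompt. On every $\beta$-run, the vectors $z_j=(y_{jDP+t_i})_{i\in[m]}$ satisfy
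$$\|z_{j+1}-G(z_j)\|\le C\beta\qquad(j\ge0).$$
If $G$ has integer weights, so does the neuron.

*Proof.* **Step 1: Add the clocks.** Let $W$ be the cyclic matrix of $G$. Choose an integer $\lambda\ge2$ that bounds its absolute row sums. Let $V=\operatorname{diag}(W,\lambda\Pi)$, where $\Pi$ is the permutation matrix of a $3$-cycle. We call the last three units *clocks*.

Compile $V$ with the addresses of Lemma A.2(2) and with $M=8\lambda A$, where $A=\sum_{i,j}|V_{ij}|$. Set
$$C_0=1+\|a\|_1,\qquad C=\max\{4d,\ C_0D\lambda^D\}.$$
Use the standard grid. The $m+3$ prompt positions are the round-$0$ slots of block $0$ and of the clocks. Note that $\kappa\ge2C_0\beta$ and $\kappa\ge4d\beta$, and that every value in the run is at least $-\beta$.

**Step 2: Keep the idle times small.** We prove by induction that $|y_t|\le\beta$ at every idle time. This holds in the prompt. Let $t\ge1$ be idle, and assume the claim at all earlier times. By Lemma A.3, every slot $\tau(r,i)<t$ with $r\ge1$ satisfies
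$$|x^{(r)}_i-F_V(x^{(r-1)})_i|\le C_0\beta.\tag{1}$$
Since $\lambda\ge2$, induction on $r\ge0$ gives the following bounds for the slots before $t$:
$$|x^{(r)}_i|\le\lambda^r\kappa+C_0\beta(\lambda^r-1)\le2\lambda^r\kappa\quad\text{for all }i,$$
$$x^{(r)}_i\ge\lambda^r\kappa-C_0\beta(\lambda^r-1)\ge\lambda^r\kappa/2\quad\text{for the clocks}.$$

Take $r=\lceil t/P\rceil-1$. By Lemma A.4, some clock of round $r$ lies at a forbidden lag from $t$. The other forbidden lags contribute at most $Md\beta$ to $h_t$. The edge lags contribute at most $2A\lambda^{r+1}\kappa=M\lambda^r\kappa/4$. Hence
$$h_t\le-M\lambda^r\kappa/2+Md\beta+M\lambda^r\kappa/4\le0,$$
and so $|y_t|\le\beta$.

**Step 3: Follow one loop.** By Step 2 and Lemma A.3, inequality (1) holds for all $r\ge1$. Follow block $r\bmod D$ of round $r$ through $D$ consecutive rounds. Each round applies one $\lambda$-Lipschitz layer of $G$ and adds an error of at most $C_0\beta$. The total error is at most $C_0D\lambda^D\beta$. ∎

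## C ONE NEURON AS A PROGRAMMABLE COMPUTER

A *stack machine* has finitely many states and finitely many stacks, each holding an infinite bit sequence. Each state carries one of four instructions:

- push a given bit on a given stack and move to a given state;
- pop a given stack and choose the next state according to the popped bit;
- *load*, which replaces stack $1$ by one fixed sequence and moves to a given state;
- halt, which leaves the configuration unchanged.

Encode a sequence, read from the top, by $\operatorname{code}(w)=3\sum_{j\ge1}w_j4^{-j}$. Let $\alpha\in[0,1]$ be the code of the loaded sequence. A configuration is encoded as $\xi=(u,v)$, where $u$ is the one-hot vector of the state and $v_i$ is the code of stack $i$.

We also decode every $v\in[0,1]$ by the rule
$$\operatorname{dec}(v)=\begin{cases}0\,\operatorname{dec}(4v)&v\le1/4,\\ 1\,\operatorname{dec}(4v-3)&v\ge3/4,\\ 000\cdots&\text{otherwise.}\end{cases}$$
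Then $\operatorname{dec}(\operatorname{code}(w))=w$ and $\operatorname{dec}((v+3b)/4)=b\,\operatorname{dec}(v)$ for $b\in\{0,1\}$. We call $(u,v)$ *valid* if $u$ is one-hot and every $v_i$ lies in $[0,1/4]\cup[3/4,1]$.

The next lemma is a version of the construction in [SS95].

**Lemma C.1 (One Machine Step).** For every stack machine there is a ReLU network $g$ with nonnegative outputs that satisfies the following.

1. If $\xi$ is valid, then $g(\xi)$ lies in the unit cube and decodes to the successor of the configuration decoded from $\xi$. The code of a configuration is sent to the code of its successor.
2. If $\xi$ is valid and $\|\tilde\xi-\xi\|\le1/12$, then $g(\tilde\xi)$ and $g(\xi)$ have the same state part. The error in a stack is multiplied by at most $1/4$ on a push, $4$ on a pop, and $1$ otherwise.

All parameters of $g$ are rational constants, except that $\alpha$ is added to some biases.

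*Proof.* Let $H(x)=\mathsf{ReLU}(3x-1)-\mathsf{ReLU}(3x-2)$. Set $\bar u_q=H(u_q)$, $b_{i,1}=H(v_i)$ and $b_{i,0}=1-H(v_i)$. Define
$$f_{q,i}=\begin{cases}(v_i+3b)/4&\text{if }q\text{ pushes }b\text{ on stack }i,\\ 4v_i-3b_{i,1}&\text{if }q\text{ pops stack }i,\\ \alpha&\text{if }q\text{ loads and }i=1,\\ v_i&\text{otherwise.}\end{cases}$$
Let $i(q)$ be the stack popped by $q$, with $i(q)=1$ if $q$ does not pop. Let $\operatorname{next}(q,b)$ be the next state when that stack has top bit $b$. The outputs of $g$ are
$$v_i'=\sum_q\mathsf{ReLU}(f_{q,i}+2\bar u_q-2),\qquad u'_{q'}=\sum_{(q,b):\,\operatorname{next}(q,b)=q'}\mathsf{ReLU}(\bar u_q+b_{i(q),b}-1).$$

Within distance $1/12$ of a valid point, $H$ returns the state and the top bits exactly, and every $f_{q,i}$ is at most $4/3$. So $u'$ is the one-hot vector of the next state, and $v_i'=\mathsf{ReLU}(f_{q,i})$ for the current state $q$. At a valid point, $f_{q,i}\in[0,1]$. Both claims follow from the formulas for $f_{q,i}$ and $\operatorname{dec}$. ∎

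**Theorem C.2 (One Neuron as a Programmable Computer, Formal Version of Theorem 4.1).** Suppose that:

- $\mathcal T$ is a deterministic multitape Turing machine with binary inputs.

Then there are a looped neuron with integer weights and integers $L,C_1,t_*,t_{\rm acc},t_{\rm rej}$ with the following property. For every fixed $\beta\ge0$ and every input $w$, one can compute an integer prompt in time $O(|w|+1)$ such that every $\beta$-run has $y_{jL+t_*}>0$ for all $j\ge0$, and:

1. If $\mathcal T$ accepts $w$ within $T$ steps, then $y_{jL+t_{\rm acc}}/y_{jL+t_*}\ge11/12$ for all $j\ge C_1(T+|w|+1)$.
2. If $\mathcal T$ does not accept $w$, then this ratio is at most $1/12$ for all $j\ge0$.

The same statements hold for rejection, with $t_{\rm rej}$ in place of $t_{\rm acc}$.

*Proof.* **Step 1: Pass to stacks.** Represent each tape by two stacks, using a block code for the symbols and a bottom marker. This gives a stack machine without loads that simulates $T$ steps of $\mathcal T$ in at most $C_1(T+|w|+1)$ steps.

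Initially, stack $1$ holds $1w_11w_2\cdots1w_{|w|}0$ followed by zeros, and we assign it height $H_0=2|w|+1$. The other stacks hold zeros and have height $0$. A push adds one to the height and a pop subtracts one. The markers ensure that heights remain nonnegative. After $j$ steps, every height is at most $H_0+j$.

**Step 2: Build the neuron.** Apply Remark 3.2 to the network $g$ of Lemma C.1. Multiply each layer by a positive integer that clears its denominators, choosing these integers to have product $\Gamma\ge8$. We obtain a looped MLP with integer weights such that
$$G(e,e\xi)=\Gamma\,(e,\ e\,g(\xi))\qquad(e>0).$$
Apply Lemma B.1, and let $C$ be its constant. Let $E$ be the least power of $4$ with
$$E\ge4^{H_0}\max\{1,72C\beta\}.$$
Use $z_0=E(1,\xi_0)$ and $\kappa=2E$, where $\xi_0$ is the code of the initial configuration. Every prompt entry is $0$, $E$, $2E$, or $E$ times the code of stack $1$. These are integers whose base-$4$ digits can be written in linear time.

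**Step 3: Bound the noise.** Write $z_j=(e_j,e_j\tilde\xi_j)$, and let $\xi_j$ be the code of the true configuration after $j$ steps. Lemma B.1 gives $|e_j-\Gamma^jE|\le C\beta(\Gamma^j-1)$, so $e_j\ge8^jE/2$.

We show by induction that $\|\tilde\xi_j-\xi_j\|\le1/12$. Assume this through step $j$. Lemma C.1 gives $\|g(\tilde\xi_j)\|\le2$. Let $\nu$ and $\nu'$ be the errors of $z_{j+1}$ in its first coordinate and in the remaining coordinates. Then
$$\|\tilde\xi_{j+1}-g(\tilde\xi_j)\|=\frac{\|\nu'-\nu\,g(\tilde\xi_j)\|}{e_{j+1}}\le\frac{6C\beta}{8^{j+1}E}=:\varepsilon_{j+1}.$$
The error in the state part is therefore at most $\varepsilon_{j+1}\le1/12$.

For each stack, consider its error multiplied by $4^{\text{height}}$. By Lemma C.1(2), applying $g$ does not increase this quantity. The noise at step $i$ adds at most $4^{H_0+i}\varepsilon_i$ to it. So after step $j+1$ the quantity is at most
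$$\sum_{i\ge1}4^{H_0+i}\varepsilon_i=\frac{6C\beta\,4^{H_0}}{E}\le\frac1{12}.$$
Heights are nonnegative, so the induction is complete.

**Step 4: Read the answer.** Set $L=DP$. Let $t_*$, $t_{\rm acc}$ and $t_{\rm rej}$ be the prompt positions of $e$ and of the two halting states. The ratios in the theorem are coordinates of $\tilde\xi_j$, so Step 3 proves both claims. ∎

## D NETWORKS OF FIXED SIZE WITH UNDECIDABLE STABILITY

We use the following published result.

**Theorem D.1 (Hooper [Hoo66]).** No algorithm decides whether a given deterministic one-tape Turing machine is mortal, that is, whether it halts from every state and every content of its two-way infinite tape.

**Lemma D.2 (Hard Networks, Formal Version of Lemma 5.5).** There are integers $N,K,\omega_0\ge1$ and an algorithm that maps each one-tape machine $\mathcal T$ to a matrix $W\in\mathbb Q^{N\times N}$ such that:

1. $W$ has zero diagonal and $|W_{ij}|\le\omega_0$.
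2. $\|F^t(x)\|\le K\|x\|$ for $F\in\{F_W,F_{W^\top}\}$, all $x\ge0$ and all $t\ge0$.
3. $F_{W^\top}$ is stable.
4. $F_W$ is stable if and only if $\mathcal T$ is mortal.

*Proof.* **Step 1: Fix an interpreter.** Pad the states and the alphabet of $\mathcal T$ to $2^\ell$ elements each, and make it halt on every added state or symbol. This does not affect mortality: an infinite run never reads an added symbol, so such symbols can be replaced by original ones. Now any contents of three binary stacks describe a configuration of $\mathcal T$. The top $\ell$ bits of one stack give the state, and the other two stacks give the halves of the tape.

Let $\mathcal U$ be a stack machine with one load state and one halting state that repeats the following cycle:

1. Load a self-delimiting description of $\ell$ and $\mathcal T$, followed by zeros, onto a separate program stack. Push fresh bottom markers on the work stacks.
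2. Pop the state and the scanned symbol of $\mathcal T$ and look up the transition. Halt if $\mathcal T$ halts.
3. Update the three configuration stacks and return to the load state.

During a cycle, $\mathcal U$ never reads below the fresh markers. Thus each cycle performs one step of $\mathcal T$, whatever the work stacks held before. The machine $\mathcal U$ is fixed, and only the rational number $\alpha$ depends on $\mathcal T$.

A cycle reads at most $3\ell$ bits of the previous stack contents. By trying all possibilities, we compute a bound $B\ge1$ on its length. Set $\delta=1/(2B)$.

**Step 2: Add a timer and a penalty.** Extend the network $g$ of Lemma C.1 for $\mathcal U$ by a coordinate $\gamma$ with update
$$\gamma'=\mathsf{ReLU}(\gamma+\delta-2\bar u_{\rm load}).$$
For $\xi=(u,v,\gamma)$ in the unit cube, define
$$\pi(\xi)=\sum_q\min\{u_q,1-u_q\}+\Big|1-\sum_qu_q\Big|+\sum_i\mathsf{ReLU}\big(\tfrac14-|v_i-\tfrac12|\big)+u_{\rm halt}+\mathsf{ReLU}(\gamma-\tfrac12).$$
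Then $\pi\ge0$. It vanishes exactly when $(u,v)$ is valid and not halted and $\gamma\le1/2$. At such a point, $g(\xi)$ lies in the cube.

We claim that $g$ has an infinite orbit in the zero set of $\pi$ if and only if $\mathcal T$ is not mortal. Given an infinite run of $\mathcal T$, encode its first configuration and start $\mathcal U$ in the load state with $\gamma=0$. The timer never exceeds $B\delta=1/2$, so $\pi$ remains zero.

Conversely, such an orbit decodes to a nonhalting run of $\mathcal U$ by Lemma C.1(1). The timer increases by $\delta$ at every step other than a load, so a load must occur. From then on, the run simulates infinitely many steps of $\mathcal T$.

**Step 3: Let the penalty reduce the scale.** For $(e,\xi)\ge0$, let $\bar\xi=\min\{\xi,e\mathbf 1\}$ coordinatewise. Define
$$G(e,\xi)=\big(\mathsf{ReLU}(e-e\,\pi(\bar\xi/e)),\ e\,g(\bar\xi/e)\big)\quad(e>0),\qquad G(0,\xi)=0.$$
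By Remark 3.2, this is a looped MLP. Its architecture is fixed. Its weights are bounded independently of $\mathcal T$, because $\alpha,\delta\in[0,1]$.

Along an orbit, $e_j$ is nonincreasing and $\|\xi_{j+1}\|\le K_0e_j$, where $K_0\ge1$ bounds $g$ on the cube for all $\alpha,\delta\in[0,1]$. Hence orbits grow by a factor of at most $K_0$. Also, an orbit tends to $0$ exactly when $e_j\to0$.

If $\mathcal T$ is not mortal, Step 2 gives an orbit with $e_j=1$ for all $j$. Conversely, suppose that $e_j\to e_\infty>0$ on some orbit, and rescale so that $e_\infty=1$. The orbit is bounded, so it has a limit point $z^*$. By continuity, every $G^j(z^*)$ is also a limit point and has first coordinate $1$. The clipped vectors $\bar\xi$ along the orbit of $z^*$ therefore have zero penalty. Since $g$ maps such vectors into the cube, they form an orbit of $g$. By Step 2, $\mathcal T$ is not mortal.

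Thus $G$ is stable if and only if $\mathcal T$ is mortal.

**Step 4: Pass to one layer.** Let $W_0\in\mathbb Q^{N_0\times N_0}$ be the cyclic matrix of $G$. An orbit of $F_{W_0}$ consists of $D$ independent threads, one starting in each block. Each thread reaches block $0$ in fewer than $D$ steps and then runs $G$, one layer per step. So $F_{W_0}$ is stable exactly when $G$ is stable. Its orbits grow by at most a factor independent of $\mathcal T$.

**Step 5: Make the transpose stable.** Let the integer $b$ bound the absolute entries of $W_0$ for all $\mathcal T$. Set
$$W=\begin{pmatrix}W_0&\mathbf 1\\-N_0b^2\,\mathbf 1^\top&0\end{pmatrix}.$$
Under $F_W$, the last coordinate is zero from the first step onward, and the other coordinates then follow $F_{W_0}$. This proves claims 1 and 4, and claim 2 for $F_W$.

For the transpose and $(x,\zeta)\ge0$, we have
$$F_{W^\top}(x,\zeta)=\big(\mathsf{ReLU}(W_0^\top x-N_0b^2\zeta\mathbf 1),\ \|x\|_1\big).$$
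After one step, the first $N_0$ coordinates are at most $b\|x\|_1$ and the last equals $\|x\|_1$. After two steps, the first $N_0$ coordinates are therefore zero. After three steps, all coordinates are zero. This proves claim 3 and, for a large enough constant $K$, the rest of claim 2. ∎

## E STABILITY OF ONE NEURON

**Lemma E.1 (Transfer of Stability, Formal Version of Lemma 5.6).** Suppose that:

- $N,K,\omega_0\ge1$ are integers;
- $W\in\mathbb Q^{N\times N}$ satisfies claims 1–3 of Lemma D.2.

Then one can compute a looped neuron with rational weights that is stable if and only if $F_W$ is stable. Its window length depends only on $N$, $K$ and $\omega_0$.

*Proof.* **Step 1: Replicate and compile.** Define, in this order,
$$\Lambda=2N\omega_0,\qquad \eta=\frac1{K\Lambda^3},\qquad R=\frac{5\omega_0}{\eta},\qquad n=NR,$$
$$\omega=\frac{\omega_0}{R}=\frac\eta5,\qquad A=n^2\omega,\qquad\theta=\frac{\eta}{2A},\qquad M=\frac{2A}{\theta}.$$
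Here $R\ge3$ is an integer, $A\ge1$, and $2n\omega=\Lambda$.

Let $V=W\otimes(\mathbf 1_R\mathbf 1_R^\top/R)$. It has zero diagonal, $|V_{ij}|\le\omega$, and $\sum_{i,j}|V_{ij}|\le A$. For either sign $s$, the map $F_{V^s}$ averages each group of $R$ coordinates, applies $F_{W^s}$, and copies each result $R$ times. So $F_{V^s}$ has the same growth bound $K$, and it is stable exactly when $F_{W^s}$ is stable.

Compile $V$ with this $M$ and the addresses of Lemma A.2(1). All triples are pinning.

**Step 2: An unstable network gives an unstable neuron.** Suppose that an orbit of $F_W$ does not tend to $0$. By the growth bound, the upper limit $\mu$ of its norms is finite and positive, and every norm is at least $\mu/K$. Discard an initial segment and divide by $2\mu$. All norms then lie in $[1/(2K),1]$.

Copying each coordinate $R$ times gives an orbit of $F_V$ in $[0,1]^n$. Each of its vectors has at least three coordinates that are at least $1/(2K)\ge\theta$. Put its first vector in round $0$ of the standard grid, with zeros elsewhere in the prompt.

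By induction on time, the neuron reproduces this orbit and vanishes at idle times. At a slot, this is Lemma A.3 with $\beta=0$. At an idle time $t$, apply Lemma A.4 to three such coordinates of round $\lceil t/P\rceil-1$. It gives $h_t\le A-M\theta<0$. Hence the neuron is unstable.

For the rest of the proof, assume that the neuron is unstable. We show that $F_W$ is unstable.

**Step 3: Extract an infinite history.** Take a run that does not tend to $0$. If it is unbounded, choose times $T_j\to\infty$ at which it sets a new record. If it is bounded, choose times $T_j\to\infty$ along which it approaches its upper limit. In both cases,
$$\limsup_j\ y_{T_j-k}/y_{T_j}\le1\qquad\text{for every }k\ge0.$$
Pass to a diagonal subsequence along which all these ratios converge. By continuity and homogeneity, the limits form a sequence that satisfies the recurrence at every time $t\le0$. From now on $y$ denotes this sequence. It satisfies
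$$0\le y_t\le1\quad(t\le0),\qquad y_0=1.$$

**Step 4: Two properties of heavy times.** Call a time $t\le0$ *heavy* if $y_t\ge\theta$.

**(H1)** *If $t'$ is heavy and lies in the window of a time $t\le0$ with $y_t>0$, then $(t-t')\bmod P\in\Delta$.*

Otherwise the lag is forbidden, and $h_t\le A-M\theta<0$.

Let $Z(t)$ be the set of heavy times at edge lags from $t$. It lies in $[t-P-Q,\ t-P+Q]$.

**(H2)** *If $y_t\ge\eta$, then $|Z(t)|\ge3$. If also $|Z(t)|\le n$, then some $t'\in Z(t)$ has $y_{t'}\ge y_t/\Lambda$.*

Indeed, only edge lags have positive weights. The times that are not heavy contribute at most $A\theta=\eta/2\le y_t/2$ to $h_t$. Therefore
$$\sum_{t'\in Z(t)}y_{t'}\ge\frac{y_t}{2\omega}\ge\frac52.$$
Both statements follow, since $y_{t'}\le1$ and $2n\omega=\Lambda$.

**Step 5: Find a grid.** By (H2), we can choose three times in $Z(0)$. They are at most $2Q$ apart, so they are distinct modulo $P$. By (H1), their differences lie in $\Delta$. Lemma A.1(2) shows that they are slots of some grid $(c,s)$. Since $2Q<P-Q$, they belong to one round. Shift $c$ by a multiple of $P$ to make it round $0$.

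Every other time in $Z(0)$ is heavy and within $2Q$ of these three. By (H1) and Lemma A.4 it is a slot, and so it also lies in round $0$.

All slots of rounds $r\le0$ are negative times. Write $\mu_r=\|x^{(r)}\|$, and call a round *anchored* if it contains three heavy slots. Then round $0$ is anchored, and (H2) gives $\mu_0\ge1/\Lambda$.

**Step 6: Anchored rounds force exact emulation.** Suppose that rounds $\rho,\dots,0$ are anchored. We claim that
$$x^{(r)}=F_{V^s}(x^{(r-1)})\qquad\text{for }\rho+3\le r\le0.\tag{2}$$

For $\rho\le r'\le0$, every time in $(c+r'P+Q,\ c+(r'+1)P+Q]$ has all of round $r'$ in its window. By (H1) and Lemma A.4, $y$ vanishes at every idle time $t\le0$ in this interval. Together these intervals cover $(c+\rho P+Q,\ c+P+Q]$.

For $\rho+3\le r\le0$, the window of a slot in round $r$ consists of negative times in $[c+(r-2)P-Q,\ c+Q]$. This range is covered. Lemma A.3 with $\beta=0$ now gives (2).

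**Step 7: Extend the grid backward.** We prove that every round $r\le0$ is anchored, and that $\mu_r\ge\mu_{r+1}/\Lambda$ for $r<0$. Assume this for rounds $\rho,\dots,0$.

First we check that $\mu_\rho\ge\eta$. If $\rho\ge-2$, then $\mu_\rho\ge\Lambda^{-3}\ge\eta$. If $\rho\le-3$, then (2) and the growth bound give $\mu_0\le K\mu_{\rho+2}$, so
$$\mu_\rho\ge\frac{\mu_{\rho+2}}{\Lambda^2}\ge\frac1{K\Lambda^3}=\eta.$$

Let $t$ be a slot of round $\rho$ with $y_t=\mu_\rho$. Each $t'\in Z(t)$ precedes every heavy slot of round $\rho$ by between $P-2Q$ and $P+2Q$ steps. By (H1) and Lemma A.4, $t'$ is a slot. It lies at an edge lag from $t$, so it belongs to round $\rho-1$. By (H2), round $\rho-1$ is anchored and $\mu_{\rho-1}\ge\mu_\rho/\Lambda$. This completes the induction.

**Step 8: Conclude.** Equation (2) now holds for all $r\le0$. Thus, for every $j\ge0$,
$$x^{(0)}=F_{V^s}^{\,j}(x^{(-j)}),\qquad\|x^{(-j)}\|\le1,\qquad\|x^{(0)}\|\ge1/\Lambda.$$
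By Fact 3.3, $F_{V^s}$ is unstable, and hence so is $F_{W^s}$. Since $F_{W^\top}$ is stable, we must have $s=+$. Therefore $F_W$ is unstable. ∎

**Theorem E.2 (Undecidability of Stability, Formal Version of Theorem 4.2).** There is an integer $d$ for which the following problem is undecidable: given $a\in\mathbb Q^d$, determine whether every real solution of
$$y_t=\mathsf{ReLU}(a_1y_{t-1}+\dots+a_dy_{t-d})\qquad(t\ge1)$$
tends to $0$.

*Proof.* Given a one-tape Turing machine $\mathcal T$, compute $W$ by Lemma D.2 and then $a$ by Lemma E.1. The constants $N$, $K$ and $\omega_0$ do not depend on $\mathcal T$, so neither does $d$. The neuron is stable if and only if $F_W$ is stable, which holds if and only if $\mathcal T$ is mortal. Mortality is undecidable by Theorem D.1. ∎
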